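\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sfN}{\mathsf{N}}

\title{SignWalk: sampling smooth strongly log-concave finite sums with one bit per query}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sampling from the density proportional to $e^{-f}$, where $f$ is a $\mu$-strongly convex average of $n$ convex $L$-smooth functions on $\R^d$, and a queried function answers only with a sign. Put $\kappa=L/\mu$. Suppose that one point is given at which the gradient of $f$ is known and has squared norm at most $\mu d$. We reach total variation error $\varepsilon$ with $O(\kappa d\log^8(2\kappa d/\varepsilon))$ signs in expectation, for every $n$. The previous high-accuracy bound of this kind was $\tilde O(\kappa^2d)$ real-valued queries. For $\kappa\ge2$ and $n\gtrsim\kappa d$, our bound is optimal up to logarithms, even among algorithms that read an entire function at each query. On a shared blackboard with public randomness, the whole procedure, including the search for the point, uses $\tilde O(d(n+\kappa))$ bits. The method combines the noisy sign of SignSVRG with a recursion over scales whose convergence rate loses only a constant factor in total.
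\end{abstract}

\section{Introduction}

This work asks how much can be done with the noisy signs of a finite sum
\[
f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad x\in\R^d .
\]
We think of $f_i$ as held by worker $i$, who talks to a center. In SignSGD~\cite{BWAA}, a random worker reports the signs of its gradient. This need not minimize $f$~\cite{KRSJ}. Following~\cite{CCSWH}, Chzhen and Schechtman~\cite{CS} repaired the method by adding noise under the sign. If $|\Delta_i|\le B$ for every $i$, then
\begin{equation}\label{eq:dither}
\E\,\sign(\Delta_i+BU)=\frac1{nB}\sum_{j=1}^n\Delta_j
\end{equation}
for a uniform index $i$ and an independent $U$ uniform on $[-1,1]$. Their method, SignSVRG, obtains the bound $B$ from a variance reduction step at a reference point. They point out that the variance of the sign never vanishes, which is a handicap for minimization.

Identity~\eqref{eq:dither} gives more than an unbiased estimator. A sign takes two values, so its whole law is determined by the average of the $\Delta_j$. This suggests a task in which randomness is wanted and the exact law matters: drawing a sample from
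\[
\pi(dx)\propto e^{-f(x)}\,dx .
\]
This is the Bayesian counterpart of empirical risk minimization. We show that, for large smooth strongly convex sums, a sign is as useful for this task as a full description of $f_i$, up to logarithms.

Stochastic gradient Langevin methods~\cite{WT}, including their compressed versions~\cite{VPDDM}, have a cost polynomial in $1/\varepsilon$. Exact subsampling schemes such as~\cite{BFR,ZCD} remove the bias by using a bound on every component. For convex $L$-smooth $f_i$ and $\mu$-strongly convex $f$, the first nontrivial guarantees polylogarithmic in $1/\varepsilon$ are due to Lee, Shen and Tian~\cite{LST}. Given the minimizer, their Theorem~3 uses $\tilde O(\kappa^2d)$ component values. Balancing this against repeated minimization, as they also propose, gives $\tilde O(d(n+\kappa\sqrt n))$ scalars in total. Chen, Chewi, Daskalakis and Rakhlin~\cite{CCDR} obtain $\tilde O(n+\kappa\sqrt{nd})$ component gradients, each a vector of $d$ numbers. They also obtain $\tilde O(\kappa\sqrt d+\sigma^2/\mu)$ stochastic gradients when the noise is sub-exponential at scale $\sigma$. For convex $G$-Lipschitz components plus a known quadratic, $\tilde O(G^2/\mu)$ values suffice~\cite{GLL}.

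With a single reference point, the last two bounds again lead to $\kappa^2d$. A typical sample lies at distance $\sqrt{d/\mu}$ from the reference point, so the worst component gradient may have changed by $L\sqrt{d/\mu}$. The root mean square change is only of order $\sqrt{Ld}$. The difficulty is to pay for the typical component when~\eqref{eq:dither} requires a bound on the worst one.

\medskip\noindent\textbf{Contributions.} Throughout, each $f_i$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex. We propose a sampler, SignWalk, that starts from a point $\tilde x$ with $\|\nabla f(\tilde x)\|^2\le\mu d$ and receives single signs from uniformly drawn workers.
\begin{itemize}
\item If $\nabla f(\tilde x)$ is known, it uses $\tilde O(\kappa d)$ signs. If only a bound $G\ge\max_i\|\nabla f_i(\tilde x)\|$ is known, it uses $\tilde O(\kappa d+G^2/\mu)$ signs. Neither bound depends on $n$, and no warm start is needed (Theorem~\ref{thm:main}).
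\item Both bounds are optimal up to logarithms when $\kappa\ge2$ and $n$ exceeds a constant multiple of the respective rate. The lower bound lets the algorithm choose its indices and read whole functions (Theorem~\ref{thm:lower}).
\item On a blackboard with public randomness, $\tilde O(d(n+\kappa))$ bits suffice from an arbitrary starting point, with logarithmic dependence on the size of the initial gradients. For $\kappa\le n$, $d\ge10$ and initial gradients of a suitable polynomial size, this matches an $\Omega(nd)$ lower bound (Theorem~\ref{thm:bits}). The bounds quoted above reach $\tilde O(nd)$ scalars only for $\kappa\lesssim\sqrt n$.
\end{itemize}
The main new tool is Lemma~\ref{lem:peel}. It removes one term from a potential at the price of one coin toss, and it can be nested with almost no loss.

\medskip\noindent\textbf{Notations.} The Euclidean norm is $\|\cdot\|$, and $\sign(0)=1$. The density of $\mathcal N(0,hI)$ is $\gamma_h$. Measures are identified with their densities. We write $\TV$ for total variation distance, $\KL$ for relative entropy, and $\Ent_\nu(g)=\int g\log g\,d\nu-(\int g\,d\nu)\log\int g\,d\nu$. Constants in $O(\cdot)$ are universal, and $\tilde O(\cdot)$ also hides logarithms. Local computation is exact and is not counted as communication.

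\section{The core trick: from signs to Markov chains}

In this section, $0<\eta\le1/10$ and $\ell\ge1$ are fixed, and $\lambda=4\ell/\eta$. We first turn signs into a coin whose probability of heads is an exponential. The construction is a Poisson-type Bernoulli factory; see~\cite{KO,CCDR}.

Let worker $i$ hold a number $\Delta_i$, and fix an amplitude $B>0$. A \emph{vote} is the bit $\sign(\Delta_i+BU)$, with fresh independent uniform $i$ and $U$. The center knows $U$ and does not need to know $i$. The procedure \textsc{Coin} collects a Poisson number of votes with mean $2\lambda B$. Let $N_+$ count the positive votes with $U<0$, and let $N_-$ count the negative votes with $U>0$. The coin shows heads with probability $\min\{1,w\}$, where
\[
w=e^{-2\eta}(1+1/\lambda)^{N_+}(1-1/\lambda)^{N_-}.
\]

\begin{lemma}\label{lem:coin}
Put $\bar\Delta_\pm=\frac1n\sum_i\min\{B,(\pm\Delta_i)_+\}$. If $\bar\Delta_+\le\eta$, then
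\[
\big|\Prob(\text{heads})-e^{\bar\Delta_+-\bar\Delta_--2\eta}\big|\le e^{-\ell}.
\]
\end{lemma}
\begin{proof}
A vote is counted in $N_\pm$ with probability $\bar\Delta_\pm/(2B)$. Hence $N_+$ and $N_-$ are independent Poisson variables with means $\lambda\bar\Delta_\pm$, and $\E w=e^{\bar\Delta_+-\bar\Delta_--2\eta}$. Since $(w-1)_+\le w^\lambda\le e^{N_+-2\eta\lambda}$,
\[
\E(w-1)_+\le e^{(e-1)\lambda\eta-2\lambda\eta}\le e^{-\lambda\eta/4}=e^{-\ell}.\qedhere
\]
\end{proof}

The next lemma shows how to use such a coin. We say that a Markov kernel $P$ \emph{contracts to $\nu$ at rate $\theta$} if $\nu P=\nu$ and
\[
\KL(\rho P\|\nu)\le(1-\theta)\KL(\rho\|\nu)
\]
for every probability measure $\rho$ with bounded density relative to $\nu$.

We need three known facts. A measure $\nu$ satisfies $\mathrm{LSI}(\alpha)$ if $\Ent_\nu(u^2)\le\frac2\alpha\int\|\nabla u\|^2d\nu$ for all smooth $u$. First, $\nu\propto e^{-V}$ satisfies $\mathrm{LSI}(\alpha)$ when $V$ is $\alpha$-strongly convex. Second, an $A$-Lipschitz image of such a measure satisfies $\mathrm{LSI}(\alpha/A^2)$; see~\cite{BGL} for both. Third, if $\nu$ satisfies $\mathrm{LSI}(\alpha)$, then
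\begin{equation}\label{eq:sdpi}
\KL(\rho*\gamma_h\|\nu*\gamma_h)\le\frac{\KL(\rho\|\nu)}{1+\alpha h}.
\end{equation}
This is the forward step in the proof of Theorem~3 of~\cite{CCSW}.

\begin{lemma}\label{lem:peel}
Let $\nu\propto e^{-V}$ with $V$ $\alpha$-strongly convex. Let $h>0$, and let $\varphi$ satisfy $h\|\nabla\varphi\|^2\le\eta$ everywhere, with $\nabla\varphi$ being $\frac{\eta}{dh}$-Lipschitz. Define
\[
\nu_y(x)\propto e^{-V(x)+\varphi(x)-\|x-y\|^2/(2h)},\qquad
q(x,y)=\gamma_h(y-x)\,e^{\varphi(x)-\varphi(y)-2\eta},
\]
and $a(x)=\int q(x,y)\,dy$. Then $a\le1$. If $(P_y)$ is a measurable family of kernels and each $P_y$ contracts to $\nu_y$ at rate $\theta$, then
\[
P(x,\cdot)=\int q(x,y)P_y(x,\cdot)\,dy+(1-a(x))\delta_x
\]
contracts to $\nu$ at rate $e^{-6\eta}\,\theta\,\frac{\alpha h}{1+\alpha h}$.
\end{lemma}
\begin{proof}
Put $s=\eta/d$ and $u=\nabla\varphi(x)$. By smoothness,
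\[
|\varphi(x)-\varphi(x+z)+\langle u,z\rangle|\le \frac{s\|z\|^2}{2h}.
\]
For $j\in\{1,2\}$ we have $js\le1/2$, and Gaussian integration gives
\begin{equation}\label{eq:moments}
\int\gamma_h(z)e^{j(\varphi(x)-\varphi(x+z))}dz\le(1-js)^{-d/2}\exp\Big(\frac{j^2h\|u\|^2}{2(1-js)}\Big)\le e^{(j+j^2)\eta}.
\end{equation}
The case $j=1$ shows that $a\le1$. For a lower bound on $q$, let $h'=h/(1+s)$ and $F(x)=x-h'\nabla\varphi(x)$. Completing the square yields
\begin{equation}\label{eq:minor}
q(x,y)\ge e^{-2\eta}(1+s)^{-d/2}q_0(x,y)\ge e^{-3\eta}q_0(x,y),
\qquad q_0(x,y)=\gamma_{h'}(y-F(x)).
\end{equation}

\emph{Invariance.} For fixed $y$, the product $\nu(x)q(x,y)$ is proportional to $\nu_y(x)$. With $m(y)=\int\nu(x)q(x,y)\,dx$, this reads
\begin{equation}\label{eq:key}
\boxed{\ \nu(x)\,q(x,y)=m(y)\,\nu_y(x)\ }.
\end{equation}
Therefore $\nu P=\int m(y)\nu_y\,dy+(1-a)\nu=a\nu+(1-a)\nu=\nu$.

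\emph{Contraction.} Let $\rho=g\nu$ with $g$ bounded, and let $g_y$ be the density of $(g\nu_y)P_y$ relative to $\nu_y$. By~\eqref{eq:key}, the density of $\rho P$ relative to $\nu$ is the convex combination
\[
\int q(x,y)g_y(x)\,dy+(1-a(x))g(x).
\]
Apply Jensen's inequality to $t\log t$ and use~\eqref{eq:key} again. Since $g$ and $g_y$ have the same mean under $\nu_y$, we get
\[
\KL(\rho\|\nu)-\KL(\rho P\|\nu)\ge\int m(y)\big[\Ent_{\nu_y}(g)-\Ent_{\nu_y}(g_y)\big]dy\ge\theta J(q),
\]
where
\[
J(q)=\int m(y)\Ent_{\nu_y}(g)\,dy=\int\Big(\inf_{c>0}\int\Big[g\log\frac gc-g+c\Big](x)\,q(x,y)\,\nu(dx)\Big)dy .
\]
The bracket is nonnegative. Thus the last expression is monotone and homogeneous in $q$, and~\eqref{eq:minor} gives $J(q)\ge e^{-3\eta}J(q_0)$.

The function $q_0$ is a Markov transition density. For it, the infimum is attained at $c=(\rho q_0)(y)/(\nu q_0)(y)$, so
\[
J(q_0)=\KL(\rho\|\nu)-\KL(\rho q_0\|\nu q_0).
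\]
The kernel $q_0$ applies the $(1+s)$-Lipschitz map $F$ and then convolves with $\gamma_{h'}$. The map does not increase relative entropy, and the image of $\nu$ satisfies $\mathrm{LSI}(\alpha')$ with $\alpha'=\alpha/(1+s)^2$. We have $\alpha'h'=\alpha h/(1+s)^3\ge e^{-3\eta}\alpha h$. By~\eqref{eq:sdpi},
\[
J(q_0)\ge\frac{\alpha'h'}{1+\alpha'h'}\KL(\rho\|\nu)\ge e^{-3\eta}\frac{\alpha h}{1+\alpha h}\KL(\rho\|\nu).\qedhere
\]
\end{proof}

\noindent\textbf{What the lemmas provide.} If $\varphi$ is a term of $V$, the inner target $\nu_y$ no longer contains it. The term enters only through the decision to move or stay, which Lemma~\ref{lem:coin} implements. Moreover, the potential of $\nu_y$ has strong convexity close to $(1+\alpha h)/h$, which cancels the denominator in the rate. If the inner rate is $\tau$ times the inner strong convexity, then the outer rate is $\tau\alpha$, up to a factor $1-O(\eta)$. We can therefore nest the construction about $1/\eta$ times.

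\section{Smoothness assumption and the scales of a finite sum}

\begin{assumption}\label{ass:smooth}
Each $f_i:\R^d\to\R$ is convex with $L$-Lipschitz gradient, and $f$ is $\mu$-strongly convex. The constants $L\ge\mu>0$ are known, and $\kappa=L/\mu$.
\end{assumption}

\begin{assumption}\label{ass:ref}
A point $\tilde x$ with $\|\nabla f(\tilde x)\|^2\le\mu d$ and a number $G\ge0$ are known. The center knows a vector $b$, and worker $i$ knows a vector $r_i$, such that
\[
\nabla f(\tilde x)=b+\frac1n\sum_ir_i,\qquad \max_i\|r_i\|\le G .
\]
\end{assumption}

Two cases are of main interest. \emph{Variant~1} has a reference gradient: $b=\nabla f(\tilde x)$, $r_i=0$ and $G=0$. This includes the case where $\tilde x$ is the minimizer. \emph{Variant~2} has no full gradient: $b=0$ and $r_i=\nabla f_i(\tilde x)$. Our complexity parameter is
\[
\sfN=\kappa d+G^2/\mu .
\]
Replacing $f_i$ by $f_i(\tilde x+\cdot/\sqrt L)$, and dividing $b,r_i,G$ by $\sqrt L$, preserves the assumptions and $\sfN$. For the algorithm and its analysis we thus take $\tilde x=0$, $L=1$ and $\mu=1/\kappa$.

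The variance-reduced components are
\[
D_i(x)=f_i(x)-f_i(0)-\langle\nabla f_i(0),x\rangle,\qquad D=\frac1n\sum_iD_i .
\]
Since they are nonnegative and $1$-smooth,
\begin{equation}\label{eq:self}
0\le D_i(x)\le\tfrac12\|x\|^2\le\kappa D(x),\qquad\|\nabla D_i\|^2\le2D_i,\qquad\|\nabla D\|^2\le2D .
\end{equation}
In particular, $\sqrt{D_i}$ and $\sqrt D$ are $2^{-1/2}$-Lipschitz. For a parameter $\ell\ge1$, set
\[
K=\lceil\log_4\kappa\rceil,\quad R^2=64\big(d\log(30\kappa)+\ell\big)+G^2,\quad R_k=2^kR,\quad S=\{D\le R^2/16\}.
\]
The set $S$ is convex and compact, and it will carry almost all of the mass of $\pi$.

We cut each component into slices according to its value. Let $w_{-1}=0$ and, for $k\ge0$, let $w_k(t)=\min\{1,(2-t/R_k^2)_+\}$ and $\omega_k=w_k-w_{k-1}$. For $0\le k\le K$, define
\begin{equation}\label{eq:slices}
\varphi_{k,i}(x)=\int_0^{D_i(x)}\omega_k(t)\,dt+\mathbf 1_{\{k=0\}}\Big(\langle r_i,x\rangle-\frac\mu2\|x\|^2\Big),\qquad
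\varphi_k=\frac1n\sum_i\varphi_{k,i}.
\end{equation}
Worker $i$ computes $\varphi_{k,i}(x)$ from $f_i(x)$, $f_i(0)$, $\nabla f_i(0)$ and $r_i$. High slices are steep, but near any point of $S$ few workers have them.

\begin{lemma}\label{lem:local}
Let $x\in S$ and $0\le k\le K$. On the open ball of radius $R_k/3$ around $x$, all but at most $4^{-k}n$ of the functions $\varphi_{k,i}$ vanish identically. On that ball, for every $i$, we have $\|\nabla\varphi_{k,i}\|\le4R_k$ and $\nabla\varphi_{k,i}$ is $5$-Lipschitz.
\end{lemma}
\begin{proof}
The first claim is trivial for $k=0$. For $k\ge1$, Markov's inequality shows that at most $4^{-k}n$ indices have $D_i(x)>R_k^2/16$. For any other index,
\[
\sqrt{D_i}\le\frac{R_k}4+\frac{R_k}{3\sqrt2}<R_{k-1}
\]
on the ball, and $\omega_k$ vanishes on $[0,R_{k-1}^2]$.

The integral in~\eqref{eq:slices} has gradient $\omega_k(D_i)\nabla D_i$. We have $0\le\omega_k\le1$, and $\omega_k$ vanishes beyond $2R_k^2$. By~\eqref{eq:self}, this gradient has norm at most $2R_k$. For $k=0$ we have $D\le R^2/4$ on the ball, so the extra term contributes at most $G+\mu\|\cdot\|\le G+\sqrt{2\mu D}\le2R$.

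Finally, $\nabla\varphi_{k,i}$ is locally Lipschitz, and almost everywhere its derivative is
\[
\big[\omega_k(D_i)\nabla^2D_i-\mathbf 1_{\{k=0\}}\mu I\big]+\omega_k'(D_i)\nabla D_i\nabla D_i^\top .
\]
The bracket has norm at most $1$. Since $|\omega_k'(t)|\le2/t$, the last term has norm at most $4$.
\end{proof}

Lemma~\ref{lem:peel} requires bounds on the whole space. The next lemma supplies them by modifying the functions far from $S$. The modification is used only in the analysis, and the proof is in Appendix~\ref{app}. Put
\[
Q_0(x)=\langle b,x\rangle+\frac\mu2\|x\|^2,\qquad M=(30\kappa)^{d/2}.
\]

\begin{lemma}\label{lem:global}
There are a universal constant $C_0\ge16$ and functions $\tilde\varphi_0,\dots,\tilde\varphi_K$ with the following properties.
\begin{enumerate}
\item[(a)] $\tilde\varphi_k(x)=\varphi_k(x)$ whenever $\dist(x,S)\le R_k/8$.
\item[(b)] On $\R^d$, $\|\nabla\tilde\varphi_k\|\le C_0R2^{-k}$ and $\nabla\tilde\varphi_k$ is $C_04^{-k}$-Lipschitz.
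\item[(c)] The function $\tilde f=Q_0+\sum_k\tilde\varphi_k$ is $\mu$-strongly convex.
\item[(d)] The measure $\tilde\pi\propto e^{-\tilde f}$ satisfies $\tilde\pi(S^c)\le e^{-\ell}/M$, $\TV(\pi,\tilde\pi)\le e^{-\ell}$ and $\gamma_{1/2}\le M\tilde\pi$.
\end{enumerate}
\end{lemma}

\section{Main results: SignWalk, Variant 1 and Variant 2}

Given $\varepsilon\in(0,1)$ and a sufficiently large universal constant $C$, choose
\[
\ell=C\log\frac{2\sfN}\varepsilon,\quad\eta=\frac1{10(K+1)},\quad h=\frac{\eta^2}{C_0^2R^2\ell},\quad T=\Big\lceil\frac{3\ell}{\eta h}\Big\rceil,
\]
and put $h_k=4^kh$ and $B_k=4^k\eta$.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1: SignWalk.} Draw $x_0\sim\mathcal N(0,I/2)$. For $t=1,\dots,T$, set $x_t=\textsc{Step}(K,x_{t-1},Q_0)$. Output $x_T$.

\medskip
$\textsc{Step}(k,x,Q)$:
\begin{enumerate}
\item If $k=-1$, return a draw from the Gaussian density proportional to $e^{-Q}$.
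\item Draw $y\sim\mathcal N(x,h_kI)$.
\item Toss \textsc{Coin} with amplitude $B_k$, using the votes
\[
\sign\big(\varphi_{k,i}(x)-\varphi_{k,i}(y)+B_kU\big).
\]
On tails, return $x$.
\item On heads, put $Q'=Q+\|\cdot-y\|^2/(2h_k)$. Perform $x\leftarrow\textsc{Step}(k-1,x,Q')$ four times, and return $x$.
\end{enumerate}
\end{minipage}}
\end{center}

\paragraph{SignWalk description.} Each slice has its own noise amplitude and its own time scale. A coin at level $k$ costs $2\lambda B_k=8\ell\,4^k$ votes on average, and there are at most $4^{K-k}$ such coins per iteration. Every level thus costs $\tilde O(\kappa)$ votes per iteration. At the bottom of the recursion all slices have been removed, and the remaining target is an isotropic Gaussian known to the center.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:ref}, the law of the output of Algorithm~1 is within total variation distance $\varepsilon$ of $\pi$. The expected number of votes is
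\[
O\Big(\sfN\log^8\frac{2\sfN}\varepsilon\Big).
\]
Here $\sfN=\kappa d$ for Variant~1 and $\sfN=\kappa d+G^2/\mu$ for Variant~2.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:global}(b) and $R^2\ge d$, the pair $(\tilde\varphi_k,h_k)$ satisfies the hypotheses of Lemma~\ref{lem:peel}. Let $q_k$ be the corresponding function $q$. Define the \emph{ideal algorithm} by replacing lines 2 and 3 with the following rule: proceed to line 4 with a point $y$ having sub-probability density $q_k(x,\cdot)$, and return $x$ with the remaining probability. We analyze the ideal algorithm and then couple it with the actual one.

\medskip\emph{Step 1: the ideal algorithm converges.} In a call at level $k$, the quadratic has the form $Q=Q_0+\sum_{j=k+1}^K\|\cdot-y_j\|^2/(2h_j)$. Let $\nu_k^Q$ be the probability measure with potential
\[
Q+\sum_{j=0}^k\tilde\varphi_j=\tilde f+\sum_{j=k+1}^K\Big(\frac{\|\cdot-y_j\|^2}{2h_j}-\tilde\varphi_j\Big).
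\]
This potential is strongly convex with parameter
\[
\alpha_k=\mu+(1-\eta)\sum_{j=k+1}^K\frac1{h_j}.
\]
Since $\mu h_K\le4h\le2/3$, for $0\le k\le K$ we have
\begin{equation}\label{eq:alpha}
(1-\eta)(1+\alpha_kh_k)\le\alpha_{k-1}h_k\le\mu h_k+\tfrac43\le2 .
\end{equation}
We claim that, for $-1\le k\le K$, the ideal $\textsc{Step}(k,\cdot,Q)$ contracts to $\nu_k^Q$ at rate
\[
\theta_k=e^{-10\eta(k+1)}\,\eta\,\alpha_kh_k .
\]
For $k=-1$ the step is an exact draw from $\nu_{-1}^Q$, and $\theta_{-1}\le1$ by~\eqref{eq:alpha}. Suppose that the claim holds for $k-1$. By~\eqref{eq:alpha}, $\theta_{k-1}\le\eta/2$. Four inner steps therefore contract to $\nu_{k-1}^{Q'}$ at rate
\[
1-(1-\theta_{k-1})^4\ge4(1-\eta)\theta_{k-1}\ge(1-\eta)^2e^{-10\eta k}\,\eta\,(1+\alpha_kh_k).
\]
The measure $\nu_{k-1}^{Q'}$ is exactly the measure $\nu_y$ of Lemma~\ref{lem:peel} for $\nu=\nu_k^Q$ and $\varphi=\tilde\varphi_k$. That lemma and $(1-\eta)^2\ge e^{-4\eta}$ prove the claim for $k$.

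At the top level, the target is $\tilde\pi$ and $\theta_K=\eta\mu h_K/e\ge\eta h/3$. The initial law has density at most $M$ relative to $\tilde\pi$. Hence the law $\rho_T$ of the ideal output satisfies
\begin{equation}\label{eq:ideal}
\KL(\rho_T\|\tilde\pi)\le e^{-\ell}\log M .
\end{equation}

\emph{Step 2: the ideal algorithm stays in $S$.} The possible calls at levels $k\ge0$ are the nodes of $T$ trees with branching factor four. There are at most $\frac434^KT\le6\kappa T$ nodes.

Suppose that a call at level $k$ with quadratic $Q$ has input law $\nu_k^Q$. We claim that each node of its subtree is reached with an input in $S^c$ with probability at most $\nu_k^Q(S^c)$. This is clear for the root. Conditionally on proceeding with $y$, the input of the first child has law $\nu_y$ by~\eqref{eq:key}. By invariance, so do the inputs of the other three children. Induction on $k$ then bounds the probability for any descendant by
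\[
\int m(y)\nu_y(S^c)\,dy=\int_{S^c}a\,d\nu_k^Q\le\nu_k^Q(S^c).
\]
If the ideal algorithm started from $\tilde\pi$, every top-level input would have law $\tilde\pi$. Starting from $\gamma_{1/2}\le M\tilde\pi$ multiplies the probability of any event by at most $M$. Thus each node is reached with an input outside $S$ with probability at most $M\tilde\pi(S^c)\le e^{-\ell}$.

\medskip\emph{Step 3: the votes reproduce the ideal decision on $S$.} Fix $x\in S$ and a level $k\ge0$. Write $y=x+z$ with $z\sim\gamma_{h_k}$. Let $p(z)$ be the conditional probability of heads, and put
\[
X(z)=e^{\tilde\varphi_k(x)-\tilde\varphi_k(x+z)-2\eta}.
\]
The actual and ideal algorithms proceed with sub-probability densities $\gamma_{h_k}p$ and $\gamma_{h_k}X$. We prove that
\begin{equation}\label{eq:onestep}
\E|p(z)-X(z)|\le7e^{-\ell}.
\end{equation}

Let $A$ be the event $\|z\|^2\le B_k/5$. Since $\E e^{\|z\|^2/(4h_k)}=2^{d/2}$ and $\eta/(20h)\ge R^2\ge d+2\ell$,
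\[
\Prob(A^c)\le2^{d/2}e^{-\eta/(20h)}\le e^{-2\ell}.
\]
On $A$ we have $\|z\|\le R_k/8$, so $\tilde\varphi_k=\varphi_k$ at both $x$ and $y$. Put $\Delta_i=\varphi_{k,i}(x)-\varphi_{k,i}(y)$. By Lemma~\ref{lem:local}, on $A$ these numbers vanish outside a set $I$ of at most $4^{-k}n$ indices, and $I$ does not depend on $z$. Hence $\bar\Delta_+\le4^{-k}B_k=\eta$, and Lemma~\ref{lem:coin} applies. The difference between $\bar\Delta_+-\bar\Delta_-$ and $\frac1n\sum_i\Delta_i$ is at most
\[
\xi(z)=\frac1n\sum_{i\in I}(|\Delta_i|-B_k)_+
\]
in absolute value. Since $e^{\bar\Delta_+-\bar\Delta_--2\eta}\le1$ on $A$, the mean value theorem gives
\begin{equation}\label{eq:pointwise}
|p-X|\le e^{-\ell}+(1+X)(\xi\mathbf 1_A+\mathbf 1_{A^c}).
\end{equation}

It remains to bound $\xi$. On $A$, Lemma~\ref{lem:local} gives
\[
|\Delta_i|\le|\langle\nabla\varphi_{k,i}(x),z\rangle|+\tfrac52\|z\|^2\le|\langle\nabla\varphi_{k,i}(x),z\rangle|+B_k/2 .
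\]
The scalar product is a centered Gaussian with standard deviation at most $v=4^{k+1}R\sqrt h$. Put $t=B_k/(2v)=C_0\sqrt\ell/8\ge2\sqrt\ell$. A standard Gaussian $Z$ satisfies $\E(|Z|-t)_+^2\le e^{-t^2/2}$. By Minkowski's inequality,
\[
\|\xi\mathbf 1_A\|_{L^2}\le4^{-k}v\,e^{-t^2/4}\le e^{-\ell}.
\]
By~\eqref{eq:moments} with $j=2$, we have $\E X^2\le e^{2\eta}$, so $\|1+X\|_{L^2}\le3$. Applying the Cauchy--Schwarz inequality to~\eqref{eq:pointwise} proves~\eqref{eq:onestep}.

\medskip\emph{Step 4: conclusion.} Start the two algorithms from the same point. While they agree, use the same Gaussian draws at level $-1$ and couple their decisions optimally at the other levels. By Steps 2 and 3, the first disagreement occurs at a given node with probability at most $8e^{-\ell}$. Together with~\eqref{eq:ideal}, Pinsker's inequality and Lemma~\ref{lem:global}(d), this bounds the total variation error by
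\[
48\kappa Te^{-\ell}+\sqrt{\tfrac12e^{-\ell}\log M}+e^{-\ell}.
\]
We have $1/\eta=O(\ell)$ and $R^2=O((d+G^2)\ell)$, with constants independent of $C\ge2$. Hence $\kappa T=O(\sfN\ell^6)$, and the error is $O(\sfN\ell^6e^{-\ell/2})$. This is at most $\varepsilon$ when $C$ is large enough. The expected number of votes is at most
\[
T\sum_{k=0}^K4^{K-k}\cdot8\ell\,4^k\le32\ell(K+1)\kappa T=O(\sfN\ell^8).\qedhere
\]
\end{proof}

\paragraph{Total communication.} As in~\cite{CS}, Theorem~\ref{thm:main} counts the messages sent to the center. We now account for all communication, including the search for $\tilde x$. In the \emph{blackboard model}, workers write bits on a board that everyone reads, and they share a random string. The board and the string determine who writes next, and they determine the output. Every worker can then replay the center's computations, so the points $x$ and $y$ never have to be transmitted.

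\begin{theorem}\label{thm:bits}
Let Assumption~\ref{ass:smooth} hold. Suppose that a point $x_1$ and a number $\Gamma\ge1$ with $\max_i\|\nabla f_i(x_1)\|^2\le\mu\Gamma$ are known.
\begin{enumerate}
\item[(i)] For $\varepsilon\in(0,1)$, there is a blackboard protocol, all of whose messages are signs, that samples $\pi$ within total variation distance $\varepsilon$ using
\[
O\big(d(n+\kappa)\log^8(2n\kappa d\Gamma/\varepsilon)\big)
\]
bits in expectation.
\item[(ii)] If $d\ge10$, $\Gamma\ge16n^2d^2$ and $\varepsilon\le1/4$, then every blackboard protocol with this accuracy on all such instances writes at least $nd/10$ bits in expectation on one of them.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app}. For $\kappa\le n$, an accurate sample thus costs no more communication than one full gradient, up to logarithms.

\subsection{On the absence of faster samplers for large sums}

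One might expect longer messages to reduce the number of workers that must be contacted. For large $n$, they can save only logarithmic factors.

\begin{theorem}\label{thm:lower}
There are universal constants $c,\varepsilon_0,C_1>0$ with the following property. Let $d\ge1$, $\kappa\ge2$, $G\ge0$ and $n\ge C_1\sfN$. Consider an algorithm that chooses indices adaptively and receives the entire function $f_i$ at each query. Suppose that it samples $\pi$ within total variation distance $\varepsilon_0$ whenever Assumptions~\ref{ass:smooth} and~\ref{ass:ref} hold with $\tilde x=0$, $b=0$ and $r_i=\nabla f_i(0)$. Then it makes at least $c\,\sfN$ queries in expectation on some such instance.
\end{theorem}
For $G=0$, the algorithm is given the exact minimizer, so the theorem covers Variant~1 as well as Variant~2.

\begin{proof}
Put $N=\max\{\kappa d,G^2/\mu\}$. We construct two priors, indexed by $j\in\{0,1\}$, under which the $f_i$ are i.i.d., and two measures $\nu_0,\nu_1$, such that:
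\begin{enumerate}
\item[(1)] the relative entropy of one component under prior $1$, with respect to prior $0$, is at most $2/N$;
\item[(2)] $\TV(\nu_0,\nu_1)\ge c_0:=1-e^{-1/2304}$;
\item[(3)] under prior $j$, $\E\,\TV(\pi,\nu_j)\le\sqrt{N/n}$, and the assumptions fail with probability at most $4N/n$.
\end{enumerate}

\emph{Case $N=\kappa d$.} Let $f_i(x)=\frac12(\mu+(L-\mu)s_i)\|x\|^2$, where $s_i$ is Bernoulli with parameter $p_0=1/(4\kappa)$ or $p_1=p_0(1+d^{-1/2})$. The assumptions always hold. The relative entropy in (1) is at most $(p_1-p_0)^2/(p_0(1-p_0))\le1/(\kappa d)$.

Let $\nu_j=\mathcal N(0,I/a_j)$ with $a_j=\mu+(L-\mu)p_j$. Then $a_1-a_0\ge\mu/(8\sqrt d)$ and $a_0+a_1\le3\mu$. Consequently
\[
1-\TV(\nu_0,\nu_1)\le\int\sqrt{\nu_0\nu_1}=\Big(1-\Big(\frac{a_1-a_0}{a_1+a_0}\Big)^2\Big)^{d/4}\le e^{-1/2304}.
\]
The target is $\mathcal N(0,I/a)$, where $a\ge\mu$ has mean $a_j$ and variance at most $L^2p_j/n$. The inequality $t-1-\log t\le(t-1)^2/t$ gives $\KL(\pi\|\nu_j)\le d(a-a_j)^2/(2\mu^2)$. The expectation is at most $\kappa d/n$, and Pinsker's inequality gives (3).

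\emph{Case $N=G^2/\mu\ge2$.} Let $f_i(x)=\frac\mu2\|x\|^2-Gs_i\langle e_1,x\rangle$, where $s_i\in\{-1,1\}$ has mean $m_j=(-1)^j/(2\sqrt N)$. The relative entropy in (1) is at most $(m_1-m_0)^2/(1-m_0^2)\le2/N$. Take $\nu_j=\mathcal N(Gm_je_1/\mu,I/\mu)$. The two means are one standard deviation apart, which gives (2). If $\bar s$ is the average of the $s_i$, then $\KL(\pi\|\nu_j)=N(\bar s-m_j)^2/2$. The condition $\|\nabla f(0)\|^2\le\mu d$ can fail only when $|\bar s-m_j|>1/(2\sqrt N)$. Pinsker's and Chebyshev's inequalities give (3).

\emph{Conclusion.} Let $\varepsilon_0=c_0/10$. Suppose that the algorithm makes at most $q$ queries in expectation on every valid instance. Stop it, with an arbitrary output, when it attempts to exceed $q/\varepsilon_0$ queries. On valid instances this adds at most $\varepsilon_0$ to its error. For $C_1$ large, (3) shows that its output law under prior $j$ is within $3\varepsilon_0$ of $\nu_j$. By (2), the two output laws are at least $4\varepsilon_0$ apart. By (1), the chain rule and Pinsker's inequality, they are at most $\sqrt{q/(\varepsilon_0N)}$ apart. Hence $q\ge16\varepsilon_0^3N\ge8\varepsilon_0^3\sfN$.
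\end{proof}

This is a standard two-point argument. Lower bounds of the type $G^2/\mu$ appear, for related oracles, in~\cite{CBL,GLL}.

\subsection{Connection with the proximal sampler of Lee, Shen and Tian}

Drawing $y$ near $x$ and then updating $x$ under an added quadratic is the proximal sampler of~\cite{LST}, whose entropy decay was analyzed in~\cite{CCSW}. The joint density in~\eqref{eq:key}, with one term of the potential evaluated at $y$, is the split model of~\cite{VDC}. It also underlies the composite sampler of~\cite{LST}, which removes its bias by a final rejection step. Lemma~\ref{lem:peel} removes the bias by staying in place. Its comparison of entropies follows the perturbation argument of Holley and Stroock~\cite{HS}.

Updating expensive terms less often is familiar from multiple time stepping~\cite{TBM}, gradient sliding~\cite{Lan} and multilevel delayed acceptance~\cite{LDFMS}. The issue here is the depth of the recursion. Solving each inner sampling problem to high accuracy would cost a logarithmic factor per level, and these factors would multiply over the $K+1$ levels. Lemma~\ref{lem:peel} lets us stop each inner chain after four steps.

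\section{Conclusion}

For smooth convex components with a strongly convex average, one reference gradient at a nearly stationary point and $\tilde O(\kappa d)$ noisy signs produce a highly accurate sample. For large sums with $\kappa\ge2$, no algorithm with the same initial information contacts substantially fewer workers, whatever they send. Slicing the components by value removes the need to set a single noise amplitude by the worst component.

Several limitations remain. Like SignSVRG, the method needs to know the smoothness constant, and it also needs $\mu$. We have not optimized the constants or the logarithmic factors, and we make no claim about practical performance. For $\kappa\gg n$, Theorem~\ref{thm:bits} leaves a gap between $nd$ and $\kappa d$, which an accelerated method might narrow.

\begin{thebibliography}{99}
\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
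\bibitem{BWAA} J.~Bernstein, Y.-X.~Wang, K.~Azizzadenesheli and A.~Anandkumar. signSGD: compressed optimisation for non-convex problems. ICML, 2018.
\bibitem{BFR} J.~Bierkens, P.~Fearnhead and G.~Roberts. The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. \emph{Annals of Statistics}, 2019.
\bibitem{CBL} N.~Chatterji, P.~Bartlett and P.~Long. Oracle lower bounds for stochastic gradient sampling algorithms. \emph{Bernoulli}, 2022.
\bibitem{CCDR} F.~Chen, S.~Chewi, C.~Daskalakis and A.~Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.
\bibitem{CCSWH} X.~Chen, T.~Chen, H.~Sun, Z.~S.~Wu and M.~Hong. Distributed training with heterogeneous data: bridging median- and mean-based algorithms. NeurIPS, 2020.
\bibitem{CCSW} Y.~Chen, S.~Chewi, A.~Salim and A.~Wibisono. Improved analysis for a proximal algorithm for sampling. COLT, 2022. arXiv:2202.06386.
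\bibitem{CS} E.~Chzhen and S.~Schechtman. SignSVRG: fixing SignSGD via variance reduction. arXiv preprint, 2023.
\bibitem{GLL} S.~Gopi, Y.~T.~Lee and D.~Liu. Private convex optimization via exponential mechanism. COLT, 2022.
\bibitem{HS} R.~Holley and D.~Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. \emph{Journal of Statistical Physics}, 1987.
\bibitem{KRSJ} S.~P.~Karimireddy, Q.~Rebjock, S.~Stich and M.~Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.
\bibitem{KO} M.~Keane and G.~O'Brien. A Bernoulli factory. \emph{ACM Transactions on Modeling and Computer Simulation}, 1994.
\bibitem{KHR} D.~Kovalev, S.~Horv\'ath and P.~Richt\'arik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. ALT, 2020.
\bibitem{Lan} G.~Lan. Gradient sliding for composite optimization. \emph{Mathematical Programming}, 2016.
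\bibitem{LST} Y.~T.~Lee, R.~Shen and K.~Tian. Structured logconcave sampling with a restricted Gaussian oracle. COLT, 2021. arXiv:2010.03106.
\bibitem{LDFMS} M.~Lykkegaard, T.~Dodwell, C.~Fox, G.~Mingas and R.~Scheichl. Multilevel delayed acceptance MCMC. \emph{SIAM/ASA Journal on Uncertainty Quantification}, 2023.
\bibitem{TBM} M.~Tuckerman, B.~Berne and G.~Martyna. Reversible multiple time scale molecular dynamics. \emph{Journal of Chemical Physics}, 1992.
\bibitem{VDC} M.~Vono, N.~Dobigeon and P.~Chainais. Split-and-augmented Gibbs sampler: application to large-scale inference problems. \emph{IEEE Transactions on Signal Processing}, 2019.
\bibitem{VPDDM} M.~Vono, V.~Plassier, A.~Durmus, A.~Dieuleveut and E.~Moulines. QLSD: quantised Langevin stochastic dynamics for Bayesian federated learning. AISTATS, 2022.
\bibitem{WT} M.~Welling and Y.~W.~Teh. Bayesian learning via stochastic gradient Langevin dynamics. ICML, 2011.
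\bibitem{ZCD} R.~Zhang, A.~F.~Cooper and C.~De~Sa. Asymptotically optimal exact minibatch Metropolis--Hastings. NeurIPS, 2020.
\end{thebibliography}

\appendix
\section{Deferred proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:global}]
Let $S_k=\{x:\dist(x,S)<R_k/3\}$.

\emph{Levels $k\ge1$.} We have $0\le\varphi_{k,i}\le2R_k^2$. Averaging over $i$ and using Lemma~\ref{lem:local}, we obtain on $S_k$
\[
0\le\varphi_k\le2R^2,\qquad\|\nabla\varphi_k\|\le4R2^{-k},\qquad\|\nabla^2\varphi_k\|\le5\cdot4^{-k}\ \text{ a.e.}
\]
Fix a smooth $\zeta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/64]$ and to $0$ on $[1/16,\infty)$. Put $\chi_k=\zeta(\dist(\cdot,S)^2/R_k^2)$. Since $S$ is convex, the gradient of $\dist(\cdot,S)^2$ is $2$-Lipschitz and has norm $2\dist(\cdot,S)$. Thus $\chi_k$ is supported in $S_k$, its gradient has norm $O(1/R_k)$, and that gradient is $O(1/R_k^2)$-Lipschitz. By the product rule, $\tilde\varphi_k=\chi_k\varphi_k$ satisfies (a) and (b).

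\emph{Level $0$.} The function $\psi=D-\frac\mu2\|\cdot\|^2$ is convex, nonnegative and $1$-smooth. Define
\[
\tilde\psi(x)=\inf_z\{\psi(z)+R\|x-z\|\}.
\]
This function is convex and $R$-Lipschitz, and $0\le\tilde\psi\le\psi$. Its conjugate is $\psi^*$ restricted to the ball of radius $R$. That conjugate is $1$-strongly convex, so $\tilde\psi$ is $1$-smooth. By convexity, $\tilde\psi=\psi$ wherever $\|\nabla\psi\|\le R$. This includes $S_0$, where $D\le R^2/4$ and $\|\nabla\psi\|^2\le2\psi\le R^2/2$.

Let $\bar r=\frac1n\sum_ir_i$ and set
\[
\tilde\varphi_0=\tilde\psi+\langle\bar r,\cdot\rangle-\sum_{k=1}^K\tilde\varphi_k .
\]
Property (b) follows by summing geometric series, using $\|\bar r\|\le R$ and enlarging $C_0$. On $S_0$, inequality~\eqref{eq:self} gives $D_i\le\kappa R^2\le R_K^2$ for every $i$. Since $\sum_{k=0}^K\omega_k=w_K=1$ on $[0,R_K^2]$, we have $\sum_{k=0}^K\varphi_k=\psi+\langle\bar r,\cdot\rangle$ on $S_0$. This proves (a) for $k=0$. Writing $u=\nabla f(0)=b+\bar r$, we have
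\[
\tilde f=\langle u,\cdot\rangle+\tilde D,\qquad\tilde D=\tilde\psi+\frac\mu2\|\cdot\|^2,
\]
which proves (c).

\emph{Tails.} Recall that $f-f(0)=\langle u,\cdot\rangle+D$, and that $\tilde D=D$ on $S_0$. If $x\notin S$, the segment $[0,x]$ meets $S_0\setminus S$. Since $\tilde D$ is convex, nonnegative and zero at $0$, it follows that $\tilde D(x)>R^2/16$. So either choice $W\in\{D,\tilde D\}$ satisfies
\[
\frac\mu2\|x\|^2\le W(x)\le\frac12\|x\|^2,\qquad W>R^2/16\ \text{ on }S^c .
\]
Put $Z_0=\int e^{-\|x\|^2/2}dx$. Using $\|u\|^2\le\mu d$, we obtain
\[
Z_0\le\int e^{-\langle u,x\rangle-W(x)}dx\le(e\kappa)^{d/2}Z_0 .
\]
Also $|\langle u,x\rangle|\le\sqrt{2dW(x)}\le d+W(x)/2$. Therefore
\[
\int_{S^c}e^{-\langle u,x\rangle-W(x)}dx\le e^{d-R^2/64}\int e^{-\mu\|x\|^2/8}dx=(4e^2\kappa)^{d/2}e^{-R^2/64}Z_0\le\frac{e^{-\ell}}MZ_0 .
\]
Both $\pi(S^c)$ and $\tilde\pi(S^c)$ are thus at most $e^{-\ell}/M$. The two measures have the same conditional law on $S$, so $\TV(\pi,\tilde\pi)\le e^{-\ell}$.

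Finally, $\tilde f(x)\le\frac12\|u\|^2+\|x\|^2\le\frac d2+\|x\|^2$ and $\gamma_{1/2}(x)=2^{d/2}e^{-\|x\|^2}/Z_0$. Hence $\gamma_{1/2}/\tilde\pi\le(2e^2\kappa)^{d/2}\le M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
(i) Rescale so that $L=1$, and let $x_*$ minimize $f$. We find $\tilde x$ by loopless SVRG with rounded gradients. The exact method starts from $z_1=x_1$ and updates
\[
x_{t+1}=x_t-\tfrac16\big(\nabla f_{i_t}(x_t)-\nabla f_{i_t}(z_t)+\nabla f(z_t)\big),
\]
with $i_t$ uniform. It sets $z_{t+1}=x_t$ with probability $1/n$, and $z_{t+1}=z_t$ otherwise. Put
\[
\Phi_t=\|x_t-x_*\|^2+\frac19\sum_{i=1}^n\|\nabla f_i(z_t)-\nabla f_i(x_*)\|^2,\qquad\beta=\min\Big\{\frac1{6\kappa},\frac1{2n}\Big\}.
\]
Under Assumption~\ref{ass:smooth}, one exact step from any state $(x_t,z_t)$ multiplies $\Phi_t$ by at most $1-\beta$ in conditional expectation~\cite{KHR}. Strong convexity gives $\|x_1-x_*\|^2\le\kappa\Gamma$, so $\Phi_1\le(n+1)\kappa\Gamma$.

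Let $\delta=\beta\sqrt{\varepsilon\mu/24}$, and round each transmitted gradient to the grid of mesh $\delta/\sqrt d$. This moves $x_{t+1}$ by at most $\delta$. By Young's inequality,
\[
\E\Phi_{t+1}\le(1+\beta/2)(1-\beta)\E\Phi_t+(1+2/\beta)\delta^2\le(1-\beta/2)\E\Phi_t+3\delta^2/\beta .
\]
Thus $\E\Phi_t\le(1-\beta/2)^{t-1}\Phi_1+\varepsilon\mu/4$. Write $\Lambda=\log(2n\kappa d\Gamma/\varepsilon)$. After a fixed number $t_*=O((n+\kappa)\Lambda)$ of steps, $\E\Phi_{t_*}\le\varepsilon\mu/2$. Since $\|\nabla f(x)\|\le\|x-x_*\|$, the point $\tilde x=x_{t_*}$ satisfies $\|\nabla f(\tilde x)\|^2\le\mu d$ with probability at least $1-\varepsilon/2$.

Each worker now sends its rounded gradient $b_i$ at $\tilde x$. Put $b=\frac1n\sum_ib_i$, $r_i=\nabla f_i(\tilde x)-b_i$ and $G=\delta\le\sqrt\mu$, and run Algorithm~1 with accuracy $\varepsilon/2$. The total error is at most $\varepsilon$. This last stage uses $O(\kappa d\Lambda^8)$ bits in expectation, whether or not the search succeeded.

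It remains to count the bits in the rounded gradients. The first and last passes transmit $2n$ gradients. Each step transmits two, plus $n$ more with probability $1/n$, independently of the current state. By doubling and bisection on the threshold $\tau$, a coordinate is rounded with
\[
O\big(\log(2+\sqrt d\,\|\nabla f_i(x)\|/\delta)\big)
\]
messages of the form $\sign(\nabla_jf_i(x)-\tau)$. Every queried point $x$ is an iterate, and $\|\nabla f_i(x)\|\le\sqrt{\mu\Gamma}+\|x-x_1\|$. Moreover, $\E\max_{s\le t}\|x_s-x_*\|^2\le t(\Phi_1+1)$. Jensen's inequality bounds the expected cost of a gradient by $O(d\Lambda)$. The search therefore uses $O(d(n+\kappa)\Lambda^2)$ bits in expectation.

\medskip
(ii) We use the classical rectangle argument. Let $s_1,\dots,s_n$ be independent and uniform on $\{0,1\}^d$. Take $x_1=0$ and
\[
f_i(x)=\frac\mu2\|x\|^2-4n\sqrt{\mu d}\,\langle s_i,x\rangle .
\]
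These instances are admissible because $\Gamma\ge16n^2d^2$. If $x\sim\pi$, then
\[
\frac{\sqrt\mu\,x}{4\sqrt d}=\sum_is_i+\frac{Z}{4\sqrt d},\qquad Z\sim\mathcal N(0,I).
\]
Since $\Prob(\|Z\|\ge2\sqrt d)\le1/4$, rounding the rescaled output of the protocol recovers $\sum_is_i$ with probability at least $1/2$.

Condition on all the randomness of the protocol. The inputs that produce a given transcript form a product set $A_1\times\dots\times A_n$, and the output is constant on this set. When the other inputs are fixed, at most one value of $s_i$ makes the guess correct. The conditional success probability is therefore at most $1/\max_i|A_i|$.

Call a transcript \emph{good} if this conditional probability is at least $1/4$. Overall, the transcript is good with probability at least $1/3$. A good transcript has $|A_i|\le4$ for all $i$, so its probability given the randomness is at most $2^{-n(d-2)}$. Let $m=n(d-2)-3$, which is at least $nd/2$ for $d\ge10$. There are fewer than $2^m$ transcripts shorter than $m$, so the good ones among them have total probability at most $1/8$. The expected length is thus at least $(\frac13-\frac18)\frac{nd}2\ge\frac{nd}{10}$.
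\end{proof}

\end{document}
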